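# A Sharp Step-Size Threshold for the Adaptive Riemannian Stochastic Hybrid Gradient Algorithm at Every Finite Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang's adaptive Riemannian stochastic hybrid gradient (R-SHG) algorithm lowers the weight of its recursive term whenever the bias threatens descent. Its gradients tend to zero when the steps are square summable and have infinite sum. We show that square summability is sharp at every finite order of smoothness. Fix any $k$, an inner loop of length at least three, batch size one, and constant input weights with positive recursive and plain stochastic parts. Let the steps in epoch $s$ be comparable to a nonincreasing sequence $a_s$ with $\sum a_s^2=\infty$, $s^{2/3}a_s\to\infty$ and $a_s=O(s^{-P})$ for some $P>0$. We construct an average of ten $C^k$ functions, in a dimension depending on $k$ and $P$, on which the iterates are bounded but the gradients tend to zero neither almost surely nor in mean square. In particular, steps of order $s^{-P}$, $0<P\le1$, guarantee convergence in all dimensions exactly when $P>1/2$. If also $\sum a_s^4<\infty$, the algorithm without the adaptive rule converges on the same example with probability as close to one as desired.

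## 1 Introduction

Let $\mathcal M$ be a finite-dimensional Riemannian manifold. We study

$$\min_{\omega\in\mathcal M} f(\omega)=\frac1n\sum_{i=1}^n f_i(\omega).\tag{P}$$

Three standard methods for (P) are stochastic gradient descent (R-SGD) [2], the variance reduced method R-SVRG [3] and the recursive method R-SRG [4]. Han and Gao [5] mixed the first and the third, and Yang [1] mixed all three.

The recursive term makes the direction $V$ biased. Algorithm 1 of [1] therefore lowers its weight until

$$\mathbb E[\langle V,\operatorname{grad}f\rangle\mid\text{past}]\ge(1-\mu)\|\operatorname{grad}f\|^2 .$$

This is a pseudo-gradient condition in the sense of Polyak and Tsypkin [6]; see also [7]. Theorems 1 and 2 of [1] give mean-square and almost sure convergence of the gradient to zero. They assume $f\in C^3$, bounded iterates, and steps with $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$.

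For SGD, smoothness can replace square summability. Benaïm [8], Mertikopoulos et al. [9] and Jin et al. [10] allow steps such as $s^{-1/2}$ by applying Sard's theorem, which uses as many derivatives as the dimension. We ask whether three derivatives, or any other fixed number, permit such steps in the adaptive algorithm.

Our **contributions** are as follows. The parameter restrictions are those in the abstract and are stated in Section 2.2.

1) No fixed number of derivatives suffices (Theorem 2). Among essentially nonincreasing schedules that decay at least polynomially and more slowly than $s^{-2/3}$, convergence on all $C^k$ problems is equivalent to square summability. Even the steps $(s\log s)^{-1/2}$ can fail, both almost surely and in mean square.

2) The adaptive rule causes this failure. If the fourth powers of the steps are summable, switching the rule off restores convergence on the same example with high probability (Theorem 4).

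3) The bias also matters for square-summable steps. With inner loop length three, it sends the iterates to infinity on a convex quadratic in two variables, where the algorithm without the rule converges (Theorem 3 and Remark 3).

The rule controls the bias only along the gradient. We use noise in one coordinate to keep $\|\operatorname{grad}f\|^2$ at least of order $\alpha$ most of the time. The rule then erases errors pointing backward along a prescribed curve and retains errors pointing forward. This can raise $f$ by order $\alpha^2$ per step. When $\sum\alpha^2=\infty$, the iterates gain a fixed height infinitely often, and we make them lose it at deterministic times.

The geometric starting point is Whitney's function that is nonconstant on an arc of critical points [11]. Gradient flows with noncritical chain recurrent points appear in [12]. The closest counterexamples we know in optimization [13, 14] concern nonsmooth functions, and [14] also uses a fractal set. Our fractal curve is a standard embedding of Assouad type [15]. That clipping can create bias is well known [16], and turning noise into directed motion is the principle of Brownian ratchets [17]. What is new here is the use of a descent safeguard to obtain the exact condition $\sum\alpha^2<\infty$ at every finite smoothness.

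Section 2 gives the algorithms and assumptions. Sections 3 and 4 treat adaptive and prescribed parameters, and Section 5 concludes. The lemmas of Section 3 are proved in Appendix A.

*Notation and symbols.* The letters $c,C$ denote positive constants that may change between occurrences. Superscripts such as $V^x$ select coordinates of a vector.

## 2 Preliminaries and Assumptions

### 2.1 Preliminaries

Let $R$ be a retraction and $\mathcal T$ a vector transport. Epoch $s\ge1$ consists of steps $t=0,\dots,m-1$, of sizes $\alpha_t^s$. We also number the steps consecutively by $j=(s-1)m+t$, and write $j_0$ for the first step of the current epoch. Put

$$g_j=\operatorname{grad}f(\omega_j),\qquad \omega_{j+1}=R_{\omega_j}(-\alpha_jV_j),\qquad e_j=V_j-g_j.$$

At $t=0$ the direction is $V_j=g_j$. At $t\ge1$ an independent uniform index $i=i_j$ is drawn, and

$$V_j=\operatorname{grad}f_i(\omega_j)-\phi\,\mathcal T\big(\operatorname{grad}f_i(\omega_{j_0})-g_{j_0}\big)-\tilde\psi_j\,\mathcal T\big(\operatorname{grad}f_i(\omega_{j-1})-V_{j-1}\big).$$

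All transports end at $\omega_j$. The two algorithms of [1] differ in the choice of $\tilde\psi_j$.

**Algorithm 1 (adaptive parameters).** Take

$$\tilde\psi_j=\min\Big\{\psi,\ \frac{\mu\|g_j\|^2}{|\langle\mathcal Te_{j-1},g_j\rangle|}\Big\},\tag{1}$$

with $\tilde\psi_j=\psi$ when the denominator vanishes.

**Algorithm 2 (prescribed parameters).** Take $\tilde\psi_j=\psi$.

Let $\mathcal F_j$ be generated by the indices drawn before step $j$, and put $h_i=f_i-f$. For $t\ge1$, substitution gives $e_j=b_j+\xi_j$, where

$$b_j=\tilde\psi_j\mathcal Te_{j-1},\qquad \xi_j=\operatorname{grad}h_i(\omega_j)-\phi\,\mathcal T\operatorname{grad}h_i(\omega_{j_0})-\tilde\psi_j\mathcal T\operatorname{grad}h_i(\omega_{j-1}).\tag{2}$$

Set $b_j=\xi_j=0$ at $t=0$. The bias $b_j$ is $\mathcal F_j$-measurable, and $\mathbb E[\xi_j\mid\mathcal F_j]=0$. In Algorithm 1,

$$|\langle b_j,g_j\rangle|\le\mu\|g_j\|^2.\tag{3}$$

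We use two classical theorems.

*Sard's theorem.* The critical values of a $C^d$ real function on a $d$-dimensional manifold have measure zero.

*Whitney's extension theorem* (a special case of [18, Chapter VI, Theorem 4]). Let $E\subset\mathbb R^D$ be compact, and suppose $|F_0(x)-F_0(x')|\le C\|x-x'\|^{k+1}$ on $E$. Then $F_0$ has a $C^k$ extension with Lipschitz $k$th derivatives, whose derivatives of orders $1,\dots,k$ vanish on $E$.

### 2.2 Assumptions

**Assumption 1 ($C^k$ problem).** All $f_i$ are $C^k$ for an integer $k\ge3$, and $f\ge0$. The transport is continuous and isometric. The iterates and the retraction curves joining them stay in a fixed compact, totally retractive neighbourhood of a minimizer.

This implies Assumptions 1.b, 2 and 4 of [1]. Our examples are Euclidean, with $R_\omega(\xi)=\omega+\xi$ and $\mathcal T$ the identity. There the last condition only requires a deterministic bound on the iterates.

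**Assumption 2.** The inputs are constants with $m\ge3$, $0<\mu<1$, $\phi\ge0$, $\psi>0$ and $\delta:=1-\phi-\psi>0$.

**Assumption 3.a.** There is a positive nonincreasing sequence $a_s$ with $a_s\le\alpha_t^s\le C_0a_s$.

**Assumption 3.b.** We have $s^{2/3}a_s\to\infty$, and $a_s\le C_0s^{-P}$ for some $P>0$.

Schedules of the form $C(t+s+C')^{-P}$, as used in [1], satisfy both step assumptions when $0<P<2/3$.

## 3 The Hybrid Algorithm with Adaptive Parameters

### 3.1 Step size is square summable

The positive results follow from standard arguments [6–8]. We include them so that both sides of the threshold are proved here.

**Lemma 1.** Let $f$ be $C^1$, and let $\omega_j$ be an adapted sequence in a compact set with $\operatorname{dist}(\omega_j,\omega_{j+1})\le C\alpha_j$ and $\sum\alpha_j=\infty$. Suppose

$$f(\omega_{j+1})\le f(\omega_j)-c\alpha_j\|g_j\|^2+\alpha_j\zeta_j+C\alpha_j^2\tag{4}$$

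for uniformly bounded martingale differences $\zeta_j$. Assume $\sum\alpha_j^2<\infty$ or $\alpha_j\log j\to0$. Then, almost surely:

(a) if $f(\omega_j)$ converges, then $\|g_j\|\to0$;

(b) $f(\omega_j)$ converges if $\sum\alpha_j^2<\infty$, or if the values of $f$ at the critical limit points of $(\omega_j)$ form a set with empty interior.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\sum\alpha_j=\infty$. Assume either

(i) $\sum\alpha_j^2<\infty$, or

(ii) $k\ge\dim\mathcal M$ and $\alpha_j\log j\to0$.

Then, in Algorithm 1, $f(\omega_j)$ converges almost surely, and $\|g_j\|\to0$ almost surely and in mean square.

*Proof.* By compactness, $\xi_j$ is bounded. Since $\|e_j\|\le\|e_{j-1}\|+\|\xi_j\|$ and $e_j$ is reset every $m$ steps, $V_j$ is bounded. Taylor's formula for $f\circ R_{\omega_j}$ and (3) give (4), with $c=1-\mu$ and $\zeta_j=-\langle g_j,\xi_j\rangle$. Apply Lemma 1, using Sard's theorem in case (ii). Bounded convergence gives the mean-square statement. ∎

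Case (i) is the conclusion of [1, Theorems 1 and 2]. Case (ii) shows that the dimension in the next theorem must exceed $k$, and that $k=\infty$ is impossible.

### 3.2 Step size is not square summable

**Theorem 2.** Suppose Assumptions 2, 3.a and 3.b hold and $\sum a_s^2=\infty$. Let $k\ge3$ and $0<\rho<1$. There is a Euclidean $C^k$ problem with $n=10$, in a dimension depending only on $k$ and $P$, with the following property. For some starting point, some $c_0>0$ and some deterministic epochs $s_1<s_2<\cdots$, Algorithm 1 satisfies

$$\mathbb P\big(\|\nabla f(\omega_0^{s_q})\|\ge c_0\ \text{ for all }q\big)\ge1-\rho .$$

In particular, $\limsup_s\mathbb E\|\nabla f(\omega_0^s)\|^2>0$. Moreover, $f(\omega_j)$ fails to converge with probability at least $1-\rho$.

**Corollary 1.** Fix $k\ge3$. Under Assumptions 2, 3.a and 3.b, the gradients in Algorithm 1 tend to zero on every $C^k$ problem if and only if $\sum a_s^2<\infty$. Under Assumption 2, for steps comparable to $s^{-P}$ with $0<P\le1$, they do so if and only if $P>1/2$. Both statements hold for almost sure and for mean-square convergence.

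The corollary follows from Theorems 1(i) and 2.

**Remark 1.** The example also satisfies Assumptions 5–8 of [1], since it is Euclidean and $C^2$ on a compact ball. Square summability is the only hypothesis of [1, Theorems 1 and 2] that it violates.

**Remark 2.** If $m\le2$ or $\psi=0$, rule (1) never changes the weight. This explains those two restrictions in Assumption 2.

We now construct the example and state the lemmas needed for the proof.

**Constants.** We may assume that $k$ is even, $P\le1/4$, and every $a_s$ is a power of two. Constants $c,C$ depend only on $k,P,C_0,m,\mu,\phi,\psi$, and on the order of any derivative being bounded.

We choose, in this order:

- a number $c_*\in(0,1)$, specified after Lemma 6;
- a small $\epsilon>0$;
- a small upper bound on $a_1$;
- a large number $\ell_0$.

The third choice is permitted because multiplying all $f_i$ by a positive constant has the same effect as multiplying all steps by it. Rule (1) is invariant under this scaling. The notation $o(\cdot)$ refers to $\ell_0\to\infty$, uniformly in time.

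Put

$$\eta=\frac P2,\qquad \nu=\frac{\eta}{k+1},\qquad r(\ell)=\ell^{-\nu},\qquad \tau_s=\sum_{s'<s}a_{s'},\qquad \Theta_s=\ell_0^2+\tau_s.$$

We omit the subscript $s$ for the current epoch. Since $\tau_s\sqrt{a_s}\ge(s-1)a_s^{3/2}\to\infty$,

$$a_s^{-1/2}=o(\Theta_s).\tag{5}$$

**The height profile.** Let $\hat a(\tau)=a_s$ for $\tau_s\le\tau<\tau_{s+1}$, and set

$$\kappa(\ell)=\min\{\ell^{-2},\ \hat a(2\ell^2/c_*)\}.$$

Then $\int_1^\infty\ell\kappa(\ell)\,d\ell=\infty$. Otherwise monotonicity would give $\ell^2\kappa(\ell)\to0$, so the second entry would eventually attain the minimum. This would contradict $\int\hat a=\sum a_s^2=\infty$.

We can therefore choose $T_1<T_2<\cdots$ and a smooth function $y$ on $[1,\infty)$ such that

$$y=0\text{ on }[1,\ell_0+4],\qquad y=q\pi\text{ on }[T_q^{1/3},T_q],$$

$$0\le y'\le\epsilon^4\ell\kappa(\ell),\qquad |y^{(l)}|\le C/\ell\quad(l\ge1).\tag{6}$$

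To do so, restrict $\frac12\epsilon^4\ell\kappa(\ell)$ to a long interval between two consecutive plateaus. Average it over $[\ell,\ell+1]$ with a fixed smooth kernel, and scale it down to have integral $\pi$. This defines $y'$ there.

Each $T_q$ may be taken as large as we wish. With $\lambda_0=1$ and $\lambda_q=T_q^{-1/(k+2)}$, we also require

$$\lambda_q\le\lambda_{q-1}/5,\qquad \tau_s\sqrt{a_s}\ge q\ell_0\ \text{ whenever }\tau_s\ge T_q^{1/2}.\tag{7}$$

The next lemma folds this infinitely long profile into a bounded set.

**Lemma 2.** There are $D=D(k,P)$, $\ell_*\le C$ and a smooth curve $\Gamma:[1,\infty)\to\mathbb R^D$ with $\|\Gamma'\|\ge1$ and $\|\Gamma^{(l)}\|\le C$ for each $l\ge0$, such that the following hold.

(a) The tube

$$U=\{\Gamma(\ell)+v:\ \ell>\ell_*,\ v\perp\Gamma'(\ell),\ \|v\|<2r(\ell)\}$$

is open. Its coordinates $\ell(x),v(x)$ are unique and smooth, with derivatives bounded by constants. The vector $\nabla\ell$ is parallel to $\Gamma'$, with $\|\nabla\ell\|\ge c$, and $\nabla\|v\|^2=2v$. If $\ell'\ge2\ell_*$ and $\|x-\Gamma(\ell')\|\le r(\ell')$, then $x\in U$ and $\|v(x)\|\le\|x-\Gamma(\ell')\|$.

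(b) There is a smooth $\vartheta:U\to[0,1]$, equal to one on $U_0=\{\ell>4\ell_*,\ \|v\|<2r/3\}$, with the following property. If $H\in C^k(U)$ and $\|\nabla^lH\|\le Cr^{k+1-l}$ for $0\le l\le k$, then $\vartheta H$, extended by zero, is $C^k$ on $\mathbb R^D$.

(c) There is a compactly supported $F\in C^k(\mathbb R^D)$ with $|F|\le2$ and $F=\cos y(\ell)$ on $U_0$.

**The finite sum.** Fix the following smooth functions on $\mathbb R$.

- $G$ is nondecreasing, $G(u)=u$ for $|u|\le1/2$, and $G(u)=\pm1$ for $\pm u\ge1$.
- $\chi$ is nondecreasing, zero on $(-\infty,-1/2]$ and one on $[-1/4,\infty)$.
- $\beta\ge0$ is supported in $[-4,4]$, and $\beta(\sigma)=\sigma^2$ on $[-3,3]$.
- $B$ is zero outside $[1,4]$, one on $[2,3]$, and monotone on $[1,2]$ and $[3,4]$. Put $S(w)=\int_{-\infty}^w|B'|$.

The variable is $\omega=(x,u,w,z)\in\mathbb R^{D+3}$. Define

$$W(u,w)=\frac{w^{k+4}}{k+4}+\sum_{q\ge1}\lambda_q^{k+1}\Big[S(w/\lambda_q)+B(w/\lambda_q)\frac{(u+2(-1)^q)^2}{16}\Big],$$

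$$f=2+\frac{z^2}2+W(u,w)+F(x)G(u)+\vartheta\Big[\frac{\ell^{\nu-2}}2\|v\|^2+\ell_0^{-3}\beta(\ell-\ell_0)\Big].\tag{8}$$

The components are $f_i=f+h_i$. Two of the $h_i$ are $z$ and $-z$. The other eight are

$$\vartheta\,\ell^{-\eta}\Big[A(\ell^\eta)\pm z\,\chi\big(A'(\ell^\eta)\big)\Big],\qquad A\in\{\sin,-\sin,\cos,-\cos\}.\tag{9}$$

The ten functions $h_i$ sum to zero. The starting point is $(\Gamma(\ell_0),-2,1,0)$.

The coordinate $z$ carries the noise that activates rule (1), and $x$ travels along the tube. The coordinate $w$ is a clock. Whenever it passes through a *window* $[\lambda_q,4\lambda_q]$, it pushes $u$ across the slope of $G$.

**Lemma 3.** For either algorithm, this problem satisfies Assumption 1, with $|z_j|\le2m$, $|u_j|\le2$ and $w_j\downarrow0$. As long as $\ell(x_j)\ge\sqrt{\ell_0}$, we have $\|v(x_j)\|\le r/2$ and $\|V_j^x\|\le C/\ell$. In particular, $\ell^2$ changes by at most $Ca$ per step. During this time, each $e_l^x$ with $j_0\le l\le j$ has the form

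$$e_l^x=O(1/\ell)\,\nabla\ell(x_j)+O(a/\ell^2),\tag{10}$$

where the first factor is a scalar.

Define a deterministic reference path by $(\bar u_0,\bar w_0)=(-2,1)$ and

$$(\bar u_{j+1},\bar w_{j+1})=(\bar u_j,\bar w_j)-\alpha_j\bar p_j,\qquad \bar p_j=\nabla\big[W+(-1)^qG\big](\bar u_j,\bar w_j).$$

Here $q$ is the number of windows that $\bar w$ has entered by step $j$.

Cut each maximal run of epochs with the same value $a_s=a$ into *blocks* of $1/a$ epochs, leaving at most one shorter block. A full block increases $\tau$ by one. Call a block *regular* if it is full and $\|\bar p_j\|\le\epsilon^2\sqrt a$ throughout it. Regularity is deterministic.

**Lemma 4.**

(a) While $\bar w_j$ is in window $q$, we have $cT_q\le\tau\le T_q$. Outside the windows, $G'(\bar u_j)=0$.

(b) During each window, some epoch starts with $\|\bar p_j\|\ge1$.

(c) The number of irregular blocks completed before epoch $s$ is $o(\Theta_s)$.

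For the rest of this subsection we run Algorithm 1. Call a block *on schedule* if $\ell^2\ge c_*\Theta$ at its start and at the start of every earlier block.

**Lemma 5.** At every step of a block that is on schedule,

$$\tfrac12c_*\Theta\le\ell^2\le C\Theta,\qquad \nabla_{u,w}f(\omega_j)=\bar p_j,\qquad \|\nabla_xf(\omega_j)\|\le C\epsilon^4/\ell.$$

If the block is also regular, then

$$z_j^2\le\|g_j\|^2\le z_j^2+C\epsilon^4a,\qquad |b_j^zz_j|\le\mu z_j^2+C\epsilon^4a,\tag{11}$$

and, at steps with $t\ge1$,

$$\langle e_{j-1},g_j\rangle=e_{j-1}^zz_j+O(\epsilon^4a).\tag{12}$$

The following lemma is the main estimate. It shows that the rule produces forward motion.

**Lemma 6.** Suppose an epoch of a regular block on schedule starts with $\epsilon\sqrt a\le|z|\le\epsilon\ell^{-\eta}$. Conditionally on its start, the expected increase of $\ell^2$ over the epoch is at least $c_1a$. The constant $c_1\in(0,1]$ does not depend on $c_*$, $\epsilon$ or $\ell_0$.

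We fix $c_*=c_1/4$. For a block, let $L_-$ be $a$ times the number of its epochs that start with $|z|<\epsilon\sqrt a$. Define $L_+$ in the same way for $|z|>\epsilon\ell^{-\eta}$.

**Lemma 7.** Conditionally on the start of a regular block on schedule, the expectation of $L_-$ is at most $C\epsilon$.

**Proof of Theorem 2.** We show that all blocks are on schedule with probability $1-O(1/\ell_0)$. Stop all sums at the start of the first block that is not on schedule.

Let $\Delta$ be the increase of $\ell^2$ over a block. Lemma 3 gives $|\Delta|\le C$. For a regular block, Lemmas 3 and 6 give

$$\mathbb E[\Delta\mid\text{start}]\ge c_1-C\,\mathbb E[L_-+L_+\mid\text{start}].$$

By Lemma 7, for small $\epsilon$,

$$\mathbb E[\Delta+CL_+\mid\text{start}]\ge c_1/2.\tag{13}$$

Let $M$ be the martingale obtained by summing $\Delta+CL_+$ minus its conditional mean over regular blocks. Let $M'=\sum_j\alpha_j\langle g_j,\xi_j\rangle$. Each has variance at most $C\tau$ at time $\tau$. Apply Doob's inequality on each range $2^l\ell_0^2\le\Theta<2^{l+1}\ell_0^2$. Outside an event of probability at most $\sum_{l\ge0}C2^{-l/2}/\ell_0$, we obtain

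$$|M|,\ |M'|\le\Theta^{3/4}\quad\text{at all block boundaries}.\tag{14}$$

Assume (14). Since $a_s\le Cs^{-P}\le C\tau_{s+1}^{-P}$, we have $\sum_{s'<s}a_{s'}^2\le C\tau_s^{1-P}$. Along the stopped trajectory, $f$ and its first two derivatives are bounded by $C$. Summing (4) and using $P\le1/4$ therefore gives

$$\sum_{s'<s}a_{s'}(z_0^{s'})^2\le C\big(1+\tau_s^{1-P}+\Theta_s^{3/4}\big)\le C\Theta_s^{1-P}.$$

Since $\ell^{2\eta}\le C\Theta^{P/2}$, it follows that

$$\sum L_+\le C\epsilon^{-2}\Theta_s^{1-P/2}=o(\Theta_s).$$

By Lemma 4(c), the number of regular blocks is $\tau_s-o(\Theta_s)$, and the other blocks change $\ell^2$ by $o(\Theta_s)$ in total. Thus (13) and (14) give, at the end of every block on schedule,

$$\ell^2\ge\ell_0^2+\frac{c_1}2\tau_s-o(\Theta_s)\ge c_*\Theta_s .$$

The next block is then on schedule too. The first block is on schedule, so all are.

On this event, $\nabla_{u,w}f(\omega_j)=\bar p_j$ for every $j$. Lemma 4(b) supplies the deterministic epochs $s_q$, with $c_0=1$ before the scaling is undone. Lemma 1(a) shows that $f(\omega_j)$ almost surely does not converge on this event. Taking $\ell_0$ large completes the proof. ∎

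### 3.3 Special case

The same bias appears in a simple form on a convex, gradient dominated function.

**Theorem 3.** Suppose Assumptions 2 and 3.a hold, with $m=3$, $\sum a_s=\infty$ and $\sum a_s^2<\infty$. On $\mathbb R^2$ let

$$f(x,z)=z^2/2,\qquad f_1=f-2x,\qquad f_2=f+x+z,\qquad f_3=f+x-z.$$

From every starting point, Algorithm 1 has $x_j\to+\infty$ almost surely.

*Proof.* The errors $e_j$ are bounded, and $z_{j+1}=(1-\alpha_j)z_j-\alpha_je_j^z$. Hence $z_j$ is bounded. Lemma 1, applied to this coordinate, gives $z_j\to0$.

Within an epoch, $e_1=\delta\nabla h_i$, and only $b_2$ can be nonzero. If $i=1$, then $e_1\perp g_2$, so $b_2^x=-2\psi\delta$. If $i=2$ or $3$, then $b_2^x\le\psi\delta$. These two indices give different values of $z_2$, so at least one value is nonzero. For that index, (1) gives $b_2^x\le\mu|z_2|$.

For large $s$, the conditional mean increase of $x$ in the epoch is therefore at least

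$$\frac{\alpha_2^s}{3}\big(\psi\delta-\mu|z_0^s|-\mu\alpha_1^s\big).$$

These bounds sum to $+\infty$. The martingale part converges because $\sum a_s^2<\infty$. ∎

## 4 The Hybrid Algorithm with Prescribed Parameters

For Algorithm 2 in Euclidean space, (2) becomes $e_j=\psi e_{j-1}+\xi_j$. Hence

$$\mathbb E[e_j\mid\mathcal F_{j_0}]=0\tag{15}$$

throughout an epoch. In our examples $g_j=g_{j_0}+O(a)$, so the starting points of the epochs satisfy (4) with steps $a_s$.

**Theorem 4.** Under the hypotheses of Theorem 2, suppose also that $\sum a_s^4<\infty$. The example can be chosen so that Algorithm 2, with the same inputs and starting point, has $f(\omega_j)$ convergent and $g_j\to0$ with probability at least $1-\rho$.

*Proof.* Let $\sigma_s=\ell(x_0^s)-\ell_0$, and stop when $|\sigma_s|\ge2$. Before then $y=0$, and the derivative of (8) with respect to $\ell$, at fixed $\|v\|$, is

$$\partial_\ell f=\ell_0^{-3}\big(2(\ell-\ell_0)+o(1)\big).$$

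Lemma 3 and $v\perp\nabla\ell$ give $|\sigma_{s+1}-\sigma_s|\le Ca/\ell_0$ and

$$\sigma_{s+1}-\sigma_s=-\sum_j\alpha_j\Big(\|\nabla\ell(x_j)\|^2\partial_\ell f(\omega_j)+\langle\nabla\ell(x_{j_0}),e_j^x\rangle\Big)+O(a^2\ell_0^{-2}),$$

where the sum runs over the epoch. The terms containing $e_j^x$ have conditional mean zero by (15).

Put $X_s=(|\sigma_s|-1)_+$. Taylor's formula gives

$$\mathbb E[X_{s+1}^4-X_s^4\mid\mathcal F_{j_0}]\le-ca\ell_0^{-3}X_s^3+Ca^2\ell_0^{-2}X_s^2+Ca^4\ell_0^{-4}\le C\min\{a^4,\ a^2\ell_0^{-2}\}.$$

The first entry of the minimum comes from maximizing over $X_s\ge0$, and the second from $X_s\le1$. The probability of ever stopping is thus at most $C\sum_s\min\{a_s^4,a_s^2\ell_0^{-2}\}$. This tends to zero as $\ell_0\to\infty$, by dominated convergence.

If we never stop, every limit point has $x\in U_0$ and $w=0$. The restriction of $f$ to $\{x\in U_0,\ w=0\}$ is $C^\infty$. Sard's theorem and Lemma 1 give convergence at the starts of epochs. Since $a_s\to0$, it holds along all steps. ∎

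**Remark 3.** On the problem of Theorem 3, (15) makes $x_0^s$ an $L^2$-bounded martingale, and Lemma 1 gives $z_j\to0$. The iterates of Algorithm 2 therefore converge almost surely.

## 5 Conclusions

For the parameters and schedules in Assumptions 2, 3.a and 3.b, square summability is exactly what the adaptive R-SHG algorithm needs for convergence on all $C^k$ problems, whatever the finite value of $k\ge3$. With steps of order $s^{-1/2}$, its descent safeguard can destroy convergence that otherwise holds with high probability.

We have not treated time-varying input weights, larger batches, or schedules outside those assumptions. We have also not determined the smallest dimension in which the failure occurs; Theorem 1 shows that it exceeds $k$.

## Appendix A. Proofs of the lemmas in Section 3

**Proof of Lemma 1.** Almost surely, for every $\varepsilon>0$ and all sufficiently large $i<j$,

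$$f(\omega_j)-f(\omega_i)\le\varepsilon+\sum_{l=i}^{j-1}\alpha_l(\varepsilon-c\|g_l\|^2).\tag{16}$$

For square-summable steps, this follows from convergence of $\sum(\alpha_l\zeta_l+C\alpha_l^2)$. In the other case, take $\lambda=2\varepsilon^{-1}\log i$. The maximal inequality for Hoeffding's exponential supermartingale shows that, with probability at least $1-i^{-2}$,

$$\sum_{l=i}^{j-1}\alpha_l\zeta_l\le\varepsilon+C\lambda\sum_{l=i}^{j-1}\alpha_l^2\quad\text{for all }j>i.$$

Since $\lambda\sup_{l\ge i}\alpha_l\to0$, the Borel–Cantelli lemma gives (16).

(a) Suppose $\|g_i\|\ge2\theta>0$ infinitely often. By uniform continuity, $\|g_l\|\ge\theta$ then persists over steps of a fixed positive total size. With $\varepsilon$ small, (16) shows that $f$ falls by a fixed amount infinitely often. So $f(\omega_j)$ does not converge.

(b) For square-summable steps, $f(\omega_j)-\sum_{l<j}(\alpha_l\zeta_l+C\alpha_l^2)$ is nonincreasing and bounded, which proves convergence.

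In the other case, suppose $\liminf f(\omega_j)<\limsup f(\omega_j)$. The values at critical limit points form a compact set with empty interior. Choose a closed interval $I$ of positive length, strictly between the two limits, that avoids this set. Then $\|g_j\|$ is bounded away from zero for all large $j$ with $f(\omega_j)\in I$. The increments of $f$ tend to zero, so infinitely often $f$ rises by half the length of $I$ while staying in $I$. This contradicts (16). ∎

**Proof of Lemma 2.** Write $\mathsf c(\theta)=(\cos\theta,\sin\theta)$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is one on $(-\infty,1/2]$ and zero on $[1,\infty)$. The curve has two factors, $\Gamma=(\Gamma_1,\Gamma_2)$.

The first factor keeps distant parts of the tube apart. With $N=\lceil3/\nu\rceil$, put

$$\Gamma_1(\ell)=\big(\ell^{-1/N},\ \mathsf c(\ell^{1/N}),\ \mathsf c(\ell^{2/N}),\dots,\mathsf c(\ell)\big).$$

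We claim that, for large $\ell\le\ell'$,

$$\|\Gamma_1(\ell)-\Gamma_1(\ell')\|\le4r(\ell)\quad\Longrightarrow\quad\ell'-\ell\le2\pi r(\ell).\tag{17}$$

Let $\sigma=\ell^{1/N}$ and $\varsigma=(\ell')^{1/N}$, so that $r(\ell)\le\sigma^{-3}$. The first coordinate gives $\varsigma\le2\sigma$ and $\varsigma-\sigma\le8/\sigma\le\pi$. If $\varsigma^l-\sigma^l\le\pi$, the $l$th circle improves this to $\varsigma^l-\sigma^l\le2\pi r(\ell)$. Then

$$\varsigma^{l+1}-\sigma^{l+1}\le(\varsigma+\sigma)(\varsigma^l-\sigma^l)\le\pi.$$

Induction up to $l=N$ proves (17).

The second factor records the height. Let $\gamma(y)=\sum_{l\ge0}\gamma_l(y)\in(\mathbb R^2)^J$, where $\gamma_l(y)$ equals $2^{-l/(k+1)}\mathsf c(2^ly)$ in plane $l\bmod J$ and is zero in the other planes.

For $0<|y-y'|\le\pi$, choose $l$ with $2^l|y-y'|\in(\pi/2,\pi]$. The $l$th terms differ by at least $\sqrt2\cdot2^{-l/(k+1)}$. The other terms in that plane contribute at most

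$$2^{-l/(k+1)}\sum_{i\ge1}\big(2\cdot2^{-iJ/(k+1)}+\pi2^{-iJk/(k+1)}\big)\le2^{-l/(k+1)},$$

if $J=J(k)$ is large. By periodicity,

$$|\cos y-\cos y'|\le C\|\gamma(y)-\gamma(y')\|^{k+1}\quad\text{for all }y,y'.\tag{18}$$

Set $\Gamma_2(\ell)=\sum_l\chi_0(2^l/\ell)\gamma_l(y(\ell))$. Only terms with $2^l\le\ell$ occur, so (6) bounds every derivative of $\Gamma_2$. Also,

$$\|\Gamma_2(\ell)-\gamma(y(\ell))\|\le C\ell^{-1/(k+1)}\le Cr(\ell).\tag{19}$$

The derivatives of $\Gamma_1$ are bounded too, and its last circle gives $\|\Gamma'\|\ge1$.

(a) If $x$ has two representations, (17) puts their parameters within $2\pi r$ of each other. Between them, $\langle x-\Gamma(\ell),\Gamma'(\ell)\rangle$ has derivative $-\|\Gamma'\|^2+O(r)<0$, for large $\ell_*$. It vanishes at both parameters, so they coincide.

The implicit function theorem gives openness, smoothness, the derivative bounds and

$$\nabla\ell=\frac{\Gamma'}{\|\Gamma'\|^2-\langle v,\Gamma''\rangle}.$$

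Differentiating $v=x-\Gamma(\ell(x))$ gives $\nabla\|v\|^2=2v$. For the last assertion, minimize $\|x-\Gamma(\ell)\|$ over $|\ell-\ell'|\le1$. The last circle of $\Gamma_1$ forces the minimizer to be interior, so it provides the coordinates of $x$.

(b) Take $\vartheta=\chi_0(\|v\|^2/r^2)\big(1-\chi_0(\ell/(4\ell_*))\big)$. Then $\|\nabla^l\vartheta\|\le Cr^{-l}$, so $\|\nabla^l(\vartheta H)\|\le Cr^{k+1-l}$ for $l\le k$. The functions $\vartheta H\chi_0(\ell/L)$ have compact support in $U$ and are Cauchy in $C^k(\mathbb R^D)$ as $L\to\infty$. Their limit is the required extension.

(c) Let $E$ be the product of a closed ball containing $\Gamma_1$ with $\gamma(\mathbb R)$. By (18), Whitney's theorem extends the function $(x_1,\gamma(y))\mapsto\cos y$ from $E$ to a function $F_0$. Cutting off outside a small neighbourhood of $E$, we may assume that $F_0$ has compact support and $|F_0|\le2$.

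Taylor's formula at $E$, together with (6) and (19), shows that $H=\cos y(\ell)-F_0$ satisfies the bounds in (b). Take $F=F_0+\vartheta H$. ∎

**Proof of Lemma 3.** On bounded sets, the $q$th summand of $W$ has $C^k$ norm $O(\lambda_q)$. Thus $W\in C^k$. Since $\ell^{-\eta}=r^{k+1}$, Lemma 2 shows that all components are $C^k$. The function $f$ is nonnegative and attains its minimum on $\{w=z=0\}$.

We have $|\partial_zh_i|\le1$, so $|e_j^z|\le2m$. The recursion $z_{j+1}=(1-\alpha_j)z_j-\alpha_je_j^z$ gives $|z_j|\le2m$.

There is no error in the coordinates $u,w$. If $|u|\le1$, a step changes $u$ by $O(a)$. If $1\le|u|\le2$, it moves $u$ by a fraction of the way to $2$ or $-2$. Hence $|u_j|\le2$. For such $u$ and $0<w\le1$,

$$w^{k+3}\le\partial_wW\le Cw,\tag{20}$$

with equality on the left wherever all $B'(w/\lambda_q)$ vanish. Thus $w_j\downarrow0$.

All dependence on $x$ is confined to a closed ball. An epoch starting outside that ball does not move $x$, and any epoch moves it by a bounded amount. This proves Assumption 1.

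On $U_0$, let $\partial_\ell f$ denote the derivative at fixed $\|v\|$. Then

$$\nabla_xf=\partial_\ell f\,\nabla\ell+\ell^{\nu-2}v,\qquad |\partial_\ell f|\le\epsilon^4\ell\kappa(\ell)+C\ell^{-3},\tag{21}$$

$$\nabla_xh_i=\frac\eta\ell\big[A'(\ell^\eta)+O(|z|+\ell^{-\eta})\big]\nabla\ell,\tag{22}$$

where $A=0$ for $h_i=\pm z$.

Suppose $\|v\|\le r/2$ up to step $j$. By (2), (21) and (22), the steps of the current epoch have $\|V^x\|\le C/\ell$. Thus $\nabla\ell$ varies by $O(a/\ell)$ within the epoch, which gives (10). Consequently, for some $\theta=O(a/\ell)$,

$$x_{j+1}=\Gamma(\ell+\theta)+(1-\alpha_j\ell^{\nu-2})v(x_j)+O(a^2\ell^{-2}).$$

For small $a_1$, Lemma 2(a) gives

$$\|v(x_{j+1})\|\le\tfrac12r(\ell)-\tfrac14a\ell^{-2}.$$

In the same step, $r$ changes by $O(ar\ell^{-2})=o(a\ell^{-2})$. This completes the induction. ∎

**Proof of Lemma 4.** As in Lemma 3, $|\bar u_j|\le2$, and (20) applies. By convexity,

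$$\bar w_{j+1}^{-(k+2)}\ge\bar w_j^{-(k+2)}+\alpha_j.$$

Hence $\tau\le T_q$ in window $q$.

Each step changes $\bar w$ by a relative amount $O(a)$. On $[4\lambda_q,5\lambda_q]$ and $[2\lambda_q,3\lambda_q]$, we have $\partial_wW=w^{k+3}$. Crossing either interval therefore takes steps of total size at least $cT_q$. The first interval gives the lower bound in (a).

In window $q$, both terms of $\bar p_j^u$ push $\bar u$ toward $-2(-1)^q$. While $\bar w\in[2\lambda_q,3\lambda_q]$, each step multiplies the distance to this target by at most $1-\alpha_j\lambda_q^{k+1}/8$. The final distance is at most $4e^{-c/\lambda_q}\le1$. Thus $G'(\bar u)=0$ on leaving the window, and $\bar u$ stays fixed until the next one. This proves (a).

In each window, $\bar u$ crosses $[-1/2,1/2]$ with displacement $O(a)$ per epoch. Some epoch starts in this interval, where $|\bar p_j^u|\ge G'(\bar u_j)=1$. This proves (b).

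For (c), the sign $(-1)^q$ changes only where $G'(\bar u)=0$. Therefore

$$\|\bar p_{j+1}-\bar p_j\|\le C\alpha_j\|\bar p_j\|,$$

and the values of $\|\bar p_j\|$ within a block are comparable. In an irregular full block, the reference path consequently travels a distance of at least $c\epsilon^2\sqrt a$.

If $q$ windows have been entered before epoch $s$, the path has length at most $1+4q$. There are at most $1+\log_2(1/a_s)$ short blocks by then. The number of irregular blocks is thus at most

$$C\epsilon^{-2}(1+q)a_s^{-1/2}.$$

By (a) and (7), $qa_s^{-1/2}\le\tau_s/\ell_0$. Together with (5), this proves (c). ∎

**Proof of Lemma 5.** By Lemma 3, $\ell^2$ changes by at most $Ca$ per step and by at most $C$ per block. This gives the bounds on $\ell^2$.

We show by induction that $(u_j,w_j)=(\bar u_j,\bar w_j)$. In window $q$, Lemma 4(a) and $T_q\ge\ell_0^3$ give $cc_*T_q\le\ell^2\le CT_q$. So $\ell\in[T_q^{1/3},T_q]$, and $F(x_j)=(-1)^q$. Outside the windows, $G'(\bar u_j)=0$. In both cases $\nabla_{u,w}f(\omega_j)=\bar p_j$, which continues the induction.

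Since $2\ell^2/c_*\ge\tau$, we have $\kappa(\ell)\le\min\{a,\ell^{-2}\}$. Also, $\ell^{-4}=o(a)$ by (5). Hence (21) gives

$$|\partial_\ell f|/\ell\le2\epsilon^4a,\qquad \|\nabla_xf\|\le C\epsilon^4\min\{1/\ell,\sqrt a\}.$$

In a regular block, this proves the first part of (11). For $t\ge1$, (10) and $v\perp\nabla\ell$ give

$$|\langle e_{j-1}^x,\nabla_xf(\omega_j)\rangle|\le C|\partial_\ell f|/\ell+Ca\ell^{-2}\|\nabla_xf\|\le C\epsilon^4a.$$

Since $e^u=e^w=0$, this proves (12). Multiplying (12) by $\tilde\psi_j$ and using (3) gives the second part of (11). ∎

**Proof of Lemma 6.** Write $\ell$, $z$ and $\mathbf t=\nabla\ell$ for the values at the start of the epoch. Let $A_i'$ be the value of $A'(\ell^\eta)$ there for component $i$. Define the linear functional

$$\Lambda(V)=-\ell\langle\mathbf t,V^x\rangle.$$

By Lemmas 2, 3 and 5, step $j$ increases $\ell^2$ by

$$2\alpha_j\big[\Lambda(b_j)+\Lambda(\xi_j)\big]+O(\epsilon^4a+a^2).\tag{23}$$

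The term $\Lambda(\xi_j)$ has conditional mean zero. By (2) and (22),

$$|\Lambda(e_j)|\le C,\qquad \Lambda(\xi_j)=-\eta\|\mathbf t\|^2(1-\phi-\tilde\psi_j)A_{i_j}'+O(\epsilon)\quad(t\ge1).\tag{24}$$

For small $a_1$, we have $|z_j-z|\le Ca\le|z|/2$ throughout the epoch. Since $a\le z^2/\epsilon^2$, the errors in (11) and (12) are $O(\epsilon^2z^2)$. In particular, $|b_j^z|\le C|z|$.

We first show that $\Lambda(b_j)\ge-C\epsilon$ at every step. It is zero at the first two steps. For the later steps there are two cases.

*Case 1: $A_{i_j}'>0$.* The factor $\chi$ in (9) equals one throughout the epoch. Hence $|\xi_j^z|\ge(\delta-o(1))\ell^{-\eta}$. Since $|z|\le\epsilon\ell^{-\eta}$,

$$|e_j^z|\ge\frac\delta2\ell^{-\eta}\ge\frac{\delta|z|}{2\epsilon}.$$

Equations (1), (11) and (12) give $\tilde\psi_{j+1}\le C\epsilon$. Thus $|\Lambda(b_{j+1})|\le C\epsilon$.

*Case 2: $A_{i_j}'\le0$.* By (24),

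$$\Lambda(b_{j+1})=\tilde\psi_{j+1}\big[\Lambda(b_j)+\Lambda(\xi_j)\big]\ge\min\{0,\Lambda(b_j)\}-C\epsilon.$$

Induction over at most $m$ steps proves the claim.

At least two of the ten components have $A_i'\le-1/\sqrt2$. Suppose one of them is drawn at step $j_0+1$. Its factor $\chi$ vanishes throughout the epoch, and $b_{j_0+1}=0$. Therefore $e_{j_0+1}^z=0$. By (11) and (12),

$$|\langle e_{j_0+1},g_{j_0+2}\rangle|\le C\epsilon^2z^2\le\mu\|g_{j_0+2}\|^2 .$$

So $\tilde\psi_{j_0+2}=\psi$, and (24) gives

$$\Lambda(b_{j_0+2})\ge\frac{\psi\delta\eta\|\mathbf t\|^2}{\sqrt2}-C\epsilon.$$

This event has probability at least $1/5$, and step $j_0+2$ belongs to the epoch because $m\ge3$. Summing the expectations of (23) gives at least $(c-C\epsilon-Ca)a$. This proves the lemma. ∎

**Proof of Lemma 7.** Put $Z_j=z_j/\sqrt a$ and

$$\varphi(Z)=\sqrt{Z^2+\epsilon^2}-\sqrt{Z^2+1}.$$

Direct calculation gives

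$$-1\le\varphi\le0,\qquad 0\le\frac{\varphi'(Z)}Z\le\frac1\epsilon,\qquad |Z\varphi'(Z)|\le1,$$

$$\varphi''(Z)\ge\frac{\mathbf 1_{|Z|\le\epsilon}}{3\epsilon}-1,\qquad |\varphi'''|\le C\epsilon^{-2}.$$

The quotient is understood by continuity at zero.

Expand $\varphi(Z_{j+1})$ at $Z_j$, using $Z_{j+1}-Z_j=-\alpha_jV_j^z/\sqrt a$ and $|V_j^z|\le4m$. By (11), the conditional mean of the first-order term is

$$-\alpha_j\frac{\varphi'(Z_j)}{Z_j}\,\frac{z_j^2+z_jb_j^z}{a}\ge-Ca.$$

The second-order term is always at least $-Ca$. The remainder is $O(\epsilon^{-2}a^{3/2})$, which is $O(a)$ when $a_1\le\epsilon^4$.

If an epoch starts with $|Z|<\epsilon$, its first step preserves this inequality. At its second step, the components $h_i=\pm z$ give $\mathbb E[(V_j^z)^2\mid\mathcal F_j]\ge\delta^2/5$. The second-order term there has conditional mean at least $ca/\epsilon-Ca$.

Summing over the $m/a$ steps of the block yields

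$$1\ge\frac c\epsilon\,\mathbb E[L_-\mid\text{start}]-C,$$

which proves the lemma. ∎
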